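# NO FINITE SET OF DISJUNCTIVE AXIOMS LIES BETWEEN d-SEPARATION AND CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reasoning system needs rules that tell it which irrelevancies follow from those it already knows. Conditional independence has no finite complete set of such rules. One may hope to recover a finite calculus by admitting stronger rules that hold in Bayesian networks, and by reasoning by cases.

We show that this hope fails. By an *axiom* we mean a Horn or disjunctive rule without existential quantifiers. We prove that no finite set of axioms sound for d-separation derives all the cyclic rules of Sagiv, Walecka and Studený. Hence **no class of dependency models that contains the DAG models and obeys these rules has a finite weakly complete set of axioms**. This covers DAGs with or without hidden variables, chain graphs, directed cyclic graphs, Gaussian, binary and arbitrary distributions, and relational databases.

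The proof rests on an elimination theorem. In deriving Horn rules about arbitrary sets of variables, finitely many axioms sound for d-separation gain nothing from disjunctions or single-element variables. We also construct, for every $k$, a Gaussian distribution that agrees with some DAG on any $k$ statements but is faithful to none. Finally, we show that undirected graphs have no finite weakly complete set of Horn axioms. These results answer both open problems of [Geiger 1988] and prove his conjecture for finite sets of axioms.

## 1. INTRODUCTION

A physician who learns that one test is irrelevant once another is known will want to know what else may be ignored. *Dependency models* record such knowledge in statements $I(X,Z,Y)$, read "$X$ is irrelevant to $Y$ given $Z$". Probability distributions, databases and graphs all give rise to such models, and all obey the *semi-graphoid* axioms (juxtaposition denotes union):

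$$
\begin{aligned}
&\text{(symmetry)} && I(X,Z,Y)\Rightarrow I(Y,Z,X) &&(1.a)\\
&\text{(decomposition)} && I(X,Z,YW)\Rightarrow I(X,Z,Y) &&(1.b)\\
&\text{(weak union)} && I(X,Z,YW)\Rightarrow I(X,ZW,Y) &&(1.c)\\
&\text{(contraction)} && I(X,Z,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW) &&(1.d)
\end{aligned}
$$

These axioms are not complete, and no finite extension of them is. This was shown for embedded multivalued dependencies (EMVD) in [Parker & Parsaye 1980] and [Sagiv & Walecka 1982], and for discrete probability in [Studený 1992]. Gaussian distributions are treated in [Sullivant 2009] and [Šimeček 2006], and the latter also treats binary ones.

Each of these theorems concerns one class and the axioms sound for that class. They leave a way out. Graphs obey further axioms, for example

$$
\begin{aligned}
&\text{(intersection)} && I(X,ZW,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW) &&(1.e)\\
&\text{(composition)} && I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,YW) &&(1.f)\\
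&\text{(weak transitivity)} && I(X,Z,Y)\ \&\ I(X,Z\gamma,Y)\Rightarrow I(X,Z,\gamma)\ \text{or}\ I(\gamma,Z,Y) &&(1.g)
\end{aligned}
$$

where $\gamma$ is a single element. One strong axiom may subsume infinitely many weak ones. For undirected graphs this actually happens. The five axioms of [Pearl & Paz 1986], one of them disjunctive, are complete for vertex separation, and therefore subsume every rule of probability [Geiger & Pearl 1993].

For directed acyclic graphs (DAGs), [Geiger 1988] proved that no finite set of Horn axioms suffices. He conjectured that no finite set of disjunctive axioms is complete, and proved this for *functional-restricted* axioms. He left two problems open. Is there a finite weakly complete set of Horn axioms for undirected graphs? Is there a finite weakly complete set of disjunctive axioms for DAGs?

Our main result is that the way out is closed for every notion of irrelevance as expressive as DAGs that obeys a simple cyclic rule. Probability and databases both obey this rule. Thus a finite set of axioms either fails in some Bayesian network, or misses a rule that is valid in every distribution and every database. In the language of universal algebra, d-separation is *inherently* non-finitely axiomatizable.

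The closest earlier work, besides Geiger's, is [Li 2008]; see also [Studený 2005, Remark 3.5]. There it is observed that a restriction of a DAG model need not be a DAG model, so the DAG models are not exactly the models of any set of universal clauses. That argument does not decide whether finitely many axioms can *derive* all sound rules, and it does not apply when hidden variables are allowed.

Some characterizations go beyond our notion of axiom and are not affected by our results. That of [Sadeghi 2017] asserts the existence of a preorder, and the calculus of [Hannula & Kontinen 2016] introduces new variables through inclusion dependencies. Geiger also words his conjecture with "bounded" in place of "finite". Our proof covers infinite sets in which the total number of statements per axiom is bounded. We claim nothing about sets in which only the number of antecedents is bounded.

Sections 2 and 3 fix the terminology. Section 4 proves the elimination theorem, and Section 5 derives the main result from it. Section 6 treats Gaussian distributions, and Section 7 treats undirected graphs.

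## 2. DEPENDENCY GRAPHS

A *statement* over a finite universe $U$ is a triple $I(X,Z,Y)$ of disjoint subsets of $U$. It is *trivial* if $X$ or $Y$ is empty. A *dependency model* is a set of statements containing the trivial ones. It *obeys* its members and *violates* all other statements.

We use the walk form of d-separation, which is equivalent to the usual one [Koster 2002]. Walks may repeat nodes. An interior occurrence of a node is a *collider* if both of its edges on the walk point into it.

**Definition:** A walk in a DAG is *active given* $Z$ if its colliders are in $Z$ and its other interior nodes are outside $Z$. The *DAG model* of $D$ consists of the statements $I(X,Z,Y)$ for which no walk from $X$ to $Y$ is active given $Z$. Its universe is the node set of $D$.

DAG models obey (1.a) through (1.g) [Pearl 1988]. We will repeatedly use the fact that a shortest active walk from $X$ to $Y$ has no interior node in $X\cup Y$.

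**Definition:** Let $V$ be a finite set of *letters*. A *labelled DAG* is a DAG in which each node carries at most one letter. It obeys a statement over $V$ if it obeys the statement obtained by replacing each letter with the set of nodes that carry it.

**Definition:** A $(u,C,v)$-*wire* is a labelled DAG whose underlying graph is a path, such that:

1. its ends are labelled $u$ and $v$, and both end edges point into the ends;
2. every collider has a label in $C$;
3. every other interior node is unlabelled or has a label outside $C\cup\{u,v\}$.

**Lemma 1:** If some labelled DAG obeys a set $\Gamma$ of statements and violates $I(u,C,v)$, then some $(u,C,v)$-wire obeys $\Gamma$.

**Proof:** Take a shortest active walk that violates $I(u,C,v)$ and *unroll* it. That is, make a new node for each occurrence, keeping the labels and the edge directions. Sending each copy to its original maps active walks to active walks, so the resulting path obeys $\Gamma$. It is a wire, except possibly for the directions of its end edges.

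Suppose an end $p$ has the edge $p\to q$. Add a node $p'$ and the edge $p\to p'$, and move the label from $p$ to $p'$. We show that the new path still obeys $\Gamma$. Assume not, and let $\omega$ be a shortest active walk that violates a statement of $\Gamma$.

Suppose $\omega$ leaves $q$, stays within $\{p,p'\}$, and returns to $q$. Since $q$ occurs twice, both occurrences are interior. Both edges of this excursion at $q$ point into $q$. Hence the edges just before and just after the excursion both point into $q$ if $q$ is in the conditioning set, and both point out of $q$ otherwise. Cutting out the excursion gives a shorter active walk, a contradiction.

Thus $p$ and $p'$ can occur only if $\omega$, read in a suitable direction, begins with $p',p,q$. Deleting $p'$, if it occurs, gives a walk that violates $\Gamma$ in the old path, again a contradiction. The other end is treated in the same way. □

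## 3. COMPLETENESS

We follow the terminology of [Geiger 1988].

**Definition:** An *axiom* is an implication

$$\sigma_1\ \&\ \cdots\ \&\ \sigma_k\ \Rightarrow\ \tau_1\ \text{or}\ \cdots\ \text{or}\ \tau_\ell$$

whose arguments are built from set variables and single-element variables by union, intersection and complement. It is a *Horn axiom* if $\ell=1$. An *instance* on $U$ is a substitution that makes the three arguments of each statement disjoint. The axiom is *sound* for a class $\mathbf M$ if every model in $\mathbf M$ obeys all its instances.

**Definition:** A statement $\sigma$ is *derivable* from $\Sigma$ by a set $\mathbf A$ of axioms on $U$ if every dependency model on $U$ that contains $\Sigma$ and obeys all instances of $\mathbf A$ contains $\sigma$. A sound set $\mathbf A$ is *weakly complete* for $\mathbf M$ if, on every universe, it derives $\sigma$ from $\Sigma$ whenever every model in $\mathbf M$ that obeys $\Sigma$ obeys $\sigma$.

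This notion of derivation permits arbitrary reasoning by cases. A *complete* set must derive disjunctive consequences as well, so it is in particular weakly complete.

**Definition:** A model $M$ on $U$ is $(k,\ell)$-*local* if, for any $k$ or fewer statements in $M$ and any $\ell$ or fewer statements outside $M$, some DAG with node set $U$ obeys the former and violates the latter.

Such a model obeys every axiom that is sound for DAG models and has at most $k$ antecedents and $\ell$ disjuncts. Indeed, an instance violated by $M$ would be violated by a DAG.

**Definition:** A *pure rule* over $V$ is a Horn axiom whose statements are over $V$, where the letters stand for arbitrary disjoint sets. A model $N$ on $V$ is $k$-*closed* if it is closed under all pure rules over $V$ that have at most $k$ antecedents and are sound for DAG models.

Equivalently, whenever $\Gamma\subseteq N$, $|\Gamma|\le k$ and $\tau\notin N$, some labelled DAG obeys $\Gamma$ and violates $\tau$. For $k\ge2$, a $k$-closed model obeys (1.a) through (1.f).

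The *cyclic rule* $C_n$, for $n\ge3$, is the pure rule

$$I(A,B_2,B_1)\ \&\ I(A,B_3,B_2)\ \&\ \cdots\ \&\ I(A,B_n,B_{n-1})\ \&\ I(A,B_1,B_n)\ \Rightarrow\ I(A,B_1,B_2).$$

Rules of this form, and the substance of the next lemma, are due to [Sagiv & Walecka 1982] and [Studený 1992].

**Lemma 2:** Every $C_n$ holds for (a) conditional independence in any distribution, (b) EMVDs in any database, and (c) the model of any submodular function $h$. In (c), $I(X,Z,Y)$ means that $\Delta(X,Z,Y)=h(XZ)+h(YZ)-h(XYZ)-h(Z)$ vanishes.

**Proof:** Indices are taken modulo $n$.

(a) Let $f$ be a bounded function of the variables in $A$, and let $g_i=E[f\mid B_i]$. The antecedents give $E[f\mid B_iB_{i+1}]=g_{i+1}$, so $g_i$ is an orthogonal projection of $g_{i+1}$. Going around the cycle, all the norms are equal, and hence so are all the $g_i$. Thus $E[f\mid B_1B_2]=g_1$.

(b) Fix a tuple, and let $S_i$ be the set of $A$-values that occur with its $B_i$-value. The antecedents say that the $A$-values occurring with its $B_iB_{i+1}$-value form the set $S_{i+1}$. So $S_{i+1}\subseteq S_i$ for all $i$, and all these sets are equal. In particular the set for $B_1B_2$ is $S_1$.

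(c) We have $\sum_i\Delta(A,B_{i+1},B_i)=\sum_i\Delta(A,B_i,B_{i+1})$, and all terms are non-negative. □

## 4. ELIMINATION OF DISJUNCTIVE AXIOMS

To defeat a disjunctive axiom, several counterexamples must be merged into one DAG. For databases this is done by an Armstrong operation [Fagin 1982]. Geiger merged DAGs by disjoint union, which requires functional-restricted axioms, and he observed that DAG models admit no exact Armstrong operation.

We replace each letter by a large block of variables. A bounded number of statements then leaves room to give each counterexample its own nodes, except for a few nodes that must be shared. We attach the shared nodes so that no active walk passes through them as long as blocks are conditioned on in their entirety.

**Definition:** Let $N$ be a model on $V$. Partition a universe $U$ into non-empty *blocks* $B_v$, $v\in V$, and a *spare block* $B_0$. For $A\subseteq V$ write $\hat A=\bigcup_{v\in A}B_v$. The *expansion* $\hat N$ consists of the trivial statements and of all $I(X,Z,Y)$ for which some $I(A,C,E)\in N$ satisfies

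$$X\subseteq\hat A,\qquad Y\subseteq \hat E,\qquad \hat C\subseteq Z\subseteq\hat A\cup\hat C\cup\hat E .$$

If $N$ obeys (1.a) through (1.c), then $I(\hat A,\hat C,\hat E)\in\hat N$ iff $I(A,C,E)\in N$. Moreover, a semi-graphoid that contains these block statements contains $\hat N$.

Given $Z\subseteq U$, call a letter $v$ *heavy* if more than half of $B_v$ lies in $Z$, and *light* otherwise. Let $H$ denote the set of heavy letters.

**Lemma 3:** Let $N$ obey (1.a) through (1.f). Suppose $I(X,Z,Y)\notin\hat N$ and $XYZ$ misses $B_0$. Then there is a *chain* of distinct letters $v_0,\dots,v_s$, $s\ge0$, such that:

1. $B_{v_0}$ meets $X$ and $B_{v_s}$ meets $Y$;
2. for $0<t<s$, the block $B_{v_t}$ has elements both inside and outside $Z$;
3. for $1\le t\le s$, $\ I(v_{t-1},\,H\setminus\{v_{t-1},v_t\},\,v_t)\notin N$.

**Proof:** Let $F$ be the set of letters whose blocks are contained in $Z$. Let $T$ be the set of the other letters whose blocks meet $XYZ$. Then $F\subseteq H\subseteq F\cup T$. Join $u,v\in T$ when $I(u,H\setminus\{u,v\},v)\notin N$. Let $A$ be the set of letters reachable in this graph from a letter whose block meets $X$, and let $E=T\setminus A$.

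We claim that $I(A,F,E)\in N$. Write $A_1,E_1$ for the heavy letters of $A,E$, and $A_2,E_2$ for the light ones, so that $H=FA_1E_1$. No letter of $A$ is joined to a letter of $E$. Applying intersection to heavy letters and composition to light letters, we obtain

$$I(A_1,F,E_1),\quad I(A_1,FE_1,E_2),\quad I(A_2,FA_1,E_1),\quad I(A_2,FA_1E_1,E_2).$$

Contraction turns the first two into $I(A_1,F,E)$ and the last two into $I(A_2,FA_1,E)$. One more contraction proves the claim.

If no block of $A$ met $Y$, the claim would put $I(X,Z,Y)$ in $\hat N$. So there is a path from a letter whose block meets $X$ to a letter whose block meets $Y$. Take a shortest one. Its interior blocks meet neither $X$ nor $Y$, so they meet $Z$ without being contained in it. □

**Theorem 4:** Let $N$ be $k$-closed, $k\ge2$, and let $\ell\ge1$. There is an $m$ such that $\hat N$ is $(k,\ell)$-local whenever every block, including $B_0$, has at least $m$ elements.

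**Proof:** For each $\Gamma_0\subseteq N$ with $|\Gamma_0|\le k$ and each $I(u,C,v)\notin N$, fix a $(u,C,v)$-wire that obeys $\Gamma_0$ (Lemma 1). Let $w$ bound, over these finitely many wires, the number of nodes with any one label and the number of unlabelled nodes. Let $r$ bound the length $s$ of the chains of Lemma 3. Put

$$m=2\ell\,(2+rw). \tag{2}$$

Let at most $k$ statements of $\hat N$ be given, together with a set $\Theta$ of at most $\ell$ statements outside $\hat N$. The non-trivial statements among the former come from a set $\Gamma_0\subseteq N$ with $|\Gamma_0|\le k$. It suffices to construct a DAG $D$ on $U$ that violates every statement of $\Theta$ and obeys $I(\hat A,\hat C,\hat E)$ for every $I(A,C,E)\in\Gamma_0$. The construction has three steps.

*Step 1: naming.* Consider each $\theta=I(X,Z,Y)$ in $\Theta$. If $XYZ$ meets $B_0$, call $\theta$ *spare* and name one element of this intersection. Otherwise take a chain $v_0,\dots,v_s$ for $\theta$, and name elements $x\in X\cap B_{v_0}$ and $y\in Y\cap B_{v_s}$. For $0<t<s$, name an element $e_t\in B_{v_t}$ that lies outside $Z$ if $v_t$ is heavy and inside $Z$ if $v_t$ is light. Different statements may name the same element.

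*Step 2: wires.* For each $\theta$ that is not spare and each $1\le t\le s$, take the $(v_{t-1},H\setminus\{v_{t-1},v_t\},v_t)$-wire that obeys $\Gamma_0$. Place a copy of it on unnamed elements that have not been used before, as follows:

- a node with a heavy label $v$ goes into $B_v\cap Z$;
- a node with a light label $v$ goes into $B_v\setminus Z$;
- an unlabelled node goes into $B_0$.

At least half of each block is of the required kind, and each $\theta$ names or uses at most $2+rw$ elements of a block. So by (2) there is room. Each placed wire is active given the set $Z$ of its own statement. Call an end of a wire heavy or light according to the status of its label for that statement.

*Step 3: cores.* The *core* of a block consists of all its elements that are not interior nodes of wires. Order each core linearly, with the light ends first and the heavy ends last. Draw an arrow from each element of the core to every later one. Finally, draw an arrow into each element of the core of $B_0$ from every node outside that core.

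The graph $D$ is acyclic. Its arrows respect the order that lists first the interiors of the wires, then the cores of the blocks $B_v$, and last the core of $B_0$.

*$D$ violates $\Theta$.* Let $\theta=I(X,Z,Y)$ be spare, and take $x\in X$ and $y\in Y$, choosing the named element if it lies in $X\cup Y$. An element of the core of $B_0$ is adjacent to every other node. So either $x$ and $y$ are adjacent, or the named element is a common child of $x$ and $y$ that lies in $Z$.

Now let $\theta$ not be spare. If $s=0$, then $x$ and $y$ lie in one core and are adjacent. Otherwise walk from $x$ through the first wire to $e_1$, through the second wire to $e_2$, and so on up to $y$. Let $p,p'$ be the two ends met in the block of $e_t$. The walk passes this block as

$$\cdots\to p\to e_t\leftarrow p'\leftarrow\cdots\quad\text{if } v_t \text{ is light},\qquad\quad \cdots\to p\leftarrow e_t\to p'\leftarrow\cdots\quad\text{if } v_t \text{ is heavy}.$$

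In the first case $e_t\in Z$ and $p,p'\notin Z$. In the second case $p,p'\in Z$ and $e_t\notin Z$. The ends next to $x$ and $y$ behave in the same way. Hence the walk is active given $Z$.

*$D$ obeys $\Gamma_0$.* Suppose $I(A,C,E)\in\Gamma_0$, and let $\omega$ be a shortest walk from $\hat A$ to $\hat E$ that is active given $\hat C$.

The walk $\omega$ avoids the core of $B_0$. Indeed, it would enter and leave that core along edges pointing into it, and would therefore have a collider there, outside $\hat C$. Next we show that $\omega$ uses no edge inside the core of a block $B_v$.

*Case 1: $v\in A\cup E$.* The walk has only one occurrence of a node of $\hat A$ and one of a node of $\hat E$.

*Case 2: $v\in C$.* The tail of such an edge would be a non-collider in $\hat C$.

*Case 3: $v\notin A\cup C\cup E$.* The walk can enter and leave this core only along end edges of wires, and these point into the core. So it would have a collider there, outside $\hat C$.

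Thus $\omega$ uses only edges of wires. The wires are disjoint, so $\omega$ lies in a single wire. This is impossible, because every wire obeys $\Gamma_0$. □

We can now state the elimination theorem.

**Theorem 5:** Let $\mathbf A$ be a finite set of axioms that are sound for DAG models and have at most $k$ antecedents each, $k\ge2$. Suppose $\mathbf A$ derives every instance of a pure rule $\rho$ over $V$. Then $\rho$ can be derived by chaining pure rules over $V$ that are sound for DAG models and have at most $k$ antecedents each.

**Proof:** Let $N$ be the closure of the antecedents of $\rho$ under these pure rules, and let $\ell$ bound the number of disjuncts in $\mathbf A$. By Theorem 4, an expansion $\hat N$ with large blocks obeys $\mathbf A$. It contains the antecedents of the instance of $\rho$ in which each letter $v$ is replaced by $B_v$. So it contains the conclusion of that instance, and hence $N$ contains the conclusion of $\rho$. □

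## 5. NON-AXIOMATIZABILITY BETWEEN DAGS AND PROBABILITY

By Theorem 4, it remains to find a $k$-closed model that violates a cyclic rule. For $n\ge3$, let $N_n$ be the model on $\{a,b_1,\dots,b_n\}$ whose non-trivial statements are $I(a,b_{i+1},b_i)$, with indices modulo $n$, and their symmetric images. This is the model of [Studený 1992]. We need more than its closure under short rules of probability, because DAGs obey many more rules.

**Lemma 6:** $N_n$ is $(n-1)$-closed. The wires of Theorem 4 can be chosen so that $w=3$, and one may take $r=2$.

**Proof:** Any $n-1$ statements of $N_n$ omit one of the $n$ defining statements together with its symmetric image. After rotating the indices, we may therefore work with

$$\Gamma=\{I(a,b_{t+1},b_t):1\le t<n\}.$$

If $I(A,C,E)\notin N_n$, then $I(u,C,v)\notin N_n$ for some $u\in A$ and $v\in E$. So it suffices to find a labelled DAG that obeys $\Gamma$ and violates $I(u,C,v)$.

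If neither $u$ nor $v$ is $a$, take the single edge $u\to v$. Otherwise let the statement be $I(a,C,b_i)$.

*Case 1: $C$ contains no $b_j$ with $j>i$.* Take

$$a\to b_n\to\cdots\to b_i .$$

In the remaining cases, let $j>i$ be the largest index with $b_j\in C$.

*Case 2: $j>i+1$.* Take

$$a\to b_n\to\cdots\to b_j\leftarrow b_i .$$

*Case 3: $j=i+1$.* Since $C\ne\{b_{i+1}\}$, it contains some $b_h$ with $h<i$. With $\circ$ an unlabelled node, take

$$a\to b_n\to\cdots\to b_{i+1}\leftarrow\circ\to b_h\leftarrow b_i .$$

Each of these paths is active given $C$. To verify $\Gamma$, consider $I(a,b_{t+1},b_t)$. It is trivial if $b_t$ does not occur. If $b_t$ lies on the initial directed segment, the non-collider $b_{t+1}$ separates it from $a$. Three possibilities remain:

- In Case 2 with $t=i$, the collider $b_j$ blocks the path.
- In Case 3 with $t=i$, the collider $b_h$ blocks it.
- In Case 3 with $t=h$, the collider $b_{i+1}$ blocks it.

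In each of them the collider has no children and differs from $b_{t+1}$.

After their ends are corrected as in Lemma 1, these paths have at most one node with each label and at most three unlabelled nodes. So $w=3$. For a fixed $H$, at most one pair $\{u,v\}$ satisfies $I(u,H\setminus\{u,v\},v)\in N_n$. The graph in the proof of Lemma 3 thus lacks at most one edge, and its shortest paths have length at most 2. □

**Theorem 7:** Let $k\ge2$. On every universe with at least $16k(k+3)$ elements there is a $(k,k)$-local semi-graphoid that violates an instance of $C_{k+1}$.

**Proof:** Expand $N_{k+1}$. There are $k+3$ blocks including the spare one, and (2) gives $m=16k$. The expansion is $(k,k)$-local by Theorem 4 and Lemma 6, and so it is a semi-graphoid. It contains the antecedents of $C_{k+1}$ on the blocks, but not the conclusion. □

We have obtained the main result.

**Theorem 8:** No finite set of axioms sound for DAG models derives all instances of the cyclic rules. Consequently, if a class $\mathbf M$ contains all DAG models and obeys all cyclic rules, then no finite set of axioms is weakly complete for $\mathbf M$.

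**Proof:** Choose $k\ge 2$ bounding the numbers of antecedents and disjuncts. The model of Theorem 7 obeys the axioms and violates $C_{k+1}$. For the second claim, an axiom sound for $\mathbf M$ is sound for DAG models. □

**Remark:** The proof uses only the number of statements in each instance. The axioms may therefore carry arbitrary side conditions, and may differ from one universe to another. It shows that on $|U|$ variables some axiom needs $\Omega(\sqrt{|U|})$ statements. Auxiliary variables do not help, since Theorem 7 holds on every larger universe.

**Corollary 9:** None of the following classes has a finite weakly complete, or complete, set of axioms:

1. DAG models, with or without hidden variables, and the models of maximal ancestral graphs;
2. chain graph models under the LWF or the AMP interpretation, and d-separation in directed graphs with cycles;
3. every class of distributions that contains all regular Gaussian distributions, or all strictly positive binary distributions;
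4. EMVD models, and the models of submodular functions.

**Proof:** The classes in (1) and (2) contain the DAG models. Each of their models is the conditional independence model of some distribution, by [Geiger & Pearl 1988], [Richardson & Spirtes 2002], [Studený & Bouckaert 1998], [Levitz et al. 2001] and [Spirtes 1995]. So Lemma 2 applies to them.

The classes in (3) obey the cyclic rules by Lemma 2. They contain the DAG models because every DAG has a faithful regular Gaussian distribution [Richardson & Spirtes 2002] and a faithful strictly positive binary distribution [Meek 1995].

The classes in (4) also obey the cyclic rules by Lemma 2. Entropy is submodular, so the second class contains the DAG models. For the first we adapt the construction of [Geiger & Pearl 1988]. For each statement violated by a DAG $D$, unroll an active walk as in Lemma 1. Put independent fair bits on the sources of all these paths, and let every other node be the sum modulo 2 of its parents. Let each node of $D$ record the bits of all its copies.

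Each path obeys the model of $D$. On each path, the two ends are dependent given the colliders. So the joint distribution obeys exactly the model of $D$. It is uniform on a linear space, and hence its independencies are exactly the EMVDs of its support. □

Item (1) proves Geiger's conjecture for finite sets of axioms, and answers his second problem negatively.

## 6. EXTENSION TO GAUSSIAN DISTRIBUTIONS

The model of Theorem 7 is not the model of any distribution. One might therefore hope that, among actual distributions, finitely many axioms single out those that are faithful to a DAG. We show that this fails too.

We use the rule $R_0(n)$ of [Geiger 1988]. Its letters are $1,\dots,n+1$, taken modulo $n+1$. Its antecedents are

$$S_n=\{I(i+1,\ i,\ i+2):1\le i\le n\},$$

and its conclusion is $I(n+1,\emptyset,\{n,1\})$. Geiger's Lemma 5 states that this pure rule is sound for DAG models. His Lemma 6 states that for $n\ge7$ no proper subset of $S_n$ implies, in DAG models, a non-trivial statement other than a member of $S_n$ or its symmetric image.

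Let $G_n$ be the model whose non-trivial statements are those of $S_n$ and their symmetric images. For $n\ge7$ it is thus $(n-1)$-closed, and it violates $R_0(n)$.

Recall that a regular Gaussian distribution obeys (1.a) through (1.f). It obeys $I(x,Z,y)$ iff the minor of its covariance matrix with rows $xZ$ and columns $yZ$ vanishes. The next lemma is close to the construction of [Sullivant 2009], whose cycle is $S_n$ with one more statement.

**Lemma 10:** For $n\ge7$, $G_n$ is the model of a regular Gaussian distribution.

**Proof:** For a correlation matrix, $S_n$ says that $\rho_{i+1,i+2}=\rho_{i,i+1}\,\rho_{i,i+2}$ for $1\le i\le n$. Treat $\rho_{1,2}$ and the entries of non-consecutive pairs as free parameters. Then $\rho_{i,i+1}$ is a monomial of degree $i$, for $1\le i\le n+1$. We show that the minor of each $I(u,C,v)\notin G_n$ is a non-zero polynomial in the parameters.

If $u$ and $v$ are not consecutive, let $\rho_{u,v}$ be the only non-zero parameter. Now let $(u,v)=(i,i+1)$.

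- If $C$ contains a letter $d\notin\{i-1,i+2\}$, keep only $\rho_{i,d}$ and $\rho_{d,i+1}$.
- If $C=\{i-1,i+2\}$, keep only $\rho_{i,i+2}$, $\rho_{i+2,i-1}$ and $\rho_{i-1,i+1}$.

In these cases the minor is, up to sign, the product of the parameters kept.

In the remaining cases the minor is $\rho_{i,i+1}$, or it is $\rho_{i,i+1}-\rho_{i,d}\,\rho_{d,i+1}$ with $d\in\{i-1,i+2\}$. The two monomials have different degrees unless the statement belongs to $G_n$.

Small generic parameters therefore give a positive definite matrix with the required statements between single letters. By decomposition and composition, these determine the whole model. □

**Lemma 11:** Let $N$ be the model of a regular Gaussian vector $\xi=(\xi_v)_{v\in V}$. If all blocks $B_v$ have the same size $m\ge2|V|$, then $\hat N$ is the model of a regular Gaussian distribution.

**Proof:** Take independent copies $\xi^1,\dots,\xi^m$ of $\xi$. Let the variables of $B_v$ be $L_v(\xi_v^1,\dots,\xi_v^m)^{\mathsf T}$, where $L_v$ is an $m\times m$ matrix. If all $L_v$ are invertible, the distribution is regular and obeys $\hat N$.

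Let $I(X,Z,Y)\notin\hat N$ miss $B_0$. Take a chain $v_0,\dots,v_s$, and elements $x\in X\cap B_{v_0}$ and $y\in Y\cap B_{v_s}$. We show that the minor of $I(x,Z,y)$ is a non-zero polynomial in the entries of the $L_v$. For this purpose singular matrices may be used.

If $s=0$, give the elements of $xZ$ distinct coordinates $\xi_v^j$, and put $y=x$. The minor is then a principal minor of a positive definite matrix.

If $s\ge1$, put $x=\xi^1_{v_0}$ and $y=\xi^s_{v_s}$, and assign the elements of $Z\cap B_v$ as follows.

1. If $v=v_t$ with $0<t<s$, one element is $z_t=\xi_v^t+\xi_v^{t+1}$.
2. If $v$ is heavy, then for each $1\le t\le s$ with $v\notin\{v_{t-1},v_t\}$ one element is $\xi_v^t$.
3. The remaining elements are distinct coordinates $\xi_v^j$ with $j>s$.

The counts permit this. A heavy block off the chain uses $s$ elements in (1) and (2). A heavy block on the chain uses $s-1$, and it has at most $m-1$ elements in $Z$. A light block has at most $m/2\le m-s$ elements in $Z$.

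The variables assigned to $Z$ are linearly independent, and those of (3) are independent of $x$, $y$ and those of (1) and (2). Given the variables of (2), the pairs $(\xi^t_{v_{t-1}},\xi^t_{v_t})$ are independent of each other. Each pair is correlated, by condition 3 of Lemma 3. So the conditional covariance matrix of $(x,z_1,\dots,z_{s-1},y)$ is tridiagonal, with non-zero entries next to the diagonal. Its minor for $x$ and $y$ given the $z_t$ is, up to sign, the product of these entries. Hence the minor of $I(x,Z,y)$ is not zero.

Generic matrices $L_v$ therefore realize $\hat N$ outside $B_0$. Add the variables of $B_0$ one at a time, with small generic covariances with the earlier variables. Every partial covariance that involves the new variable, as an argument or in the conditioning set, is a non-constant function of these covariances. So no non-trivial statement that meets $B_0$ holds. □

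Applying Theorem 4 and Lemma 11 to $G_n$ with $n=\max(7,k+1)$ proves the following theorem.

**Theorem 12:** For every $k\ge 2$ there is a regular Gaussian distribution whose model is $(k,k)$-local and violates an instance of $R_0(n)$. This distribution is faithful to no DAG, even with hidden variables. Consequently, no finite set of sound axioms becomes weakly complete for DAG models when all axioms sound for regular Gaussian distributions are added to it.

## 7. UNDIRECTED GRAPHS

DAGs cannot be replaced by undirected graphs in Theorem 8, because the five axioms of Pearl and Paz are complete. Theorem 5 raises the question of whether their one disjunctive axiom is needed. This is Geiger's first problem.

**Theorem 13:** No set of Horn axioms with a bounded number of antecedents is weakly complete for separation in undirected graphs.

**Proof:** Let $p\ge2$. Let $G$ consist of the complete bipartite graph with parts $P$ and $Q$, $|P|=|Q|=p$, together with any number of isolated nodes. Fix distinct $a,b\in P$. Let $M$ contain $I(X,Z,Y)$ iff every pair $x\in X$, $y\in Y$ satisfies one of the following:

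- $Z$ separates $x$ from $y$ in $G$;
- $\{x,y\}=\{a,b\}$ and $Z$ meets $P\cup Q$.

Then $I(a,\emptyset,b)\notin M$. We show that this statement is implied by the statements of $M$ over $P\cup Q$. Suppose a graph obeys them and has a path from $a$ to $b$. List the nodes of this path that lie in $P\cup Q$.

Consecutive listed nodes $x,y$ violate $I(x,PQ\setminus\{x,y\},y)$, so they are adjacent in $G$. The list includes every $c\in Q$, because $I(a,c,b)\in M$. It thus alternates between $P$ and $Q$, begins and ends in $P$, and has $p$ nodes of $Q$. This requires $p+1$ nodes of $P$, a contradiction.

It remains to show that $M$ is closed under every sound Horn axiom with fewer than $p$ antecedents. Let $\Gamma\subseteq M$ with $|\Gamma|<p$, and let $I(X,Z,Y)\notin M$ fail at the pair $x,y$. We find a path in $G$ from $x$ to $y$ that avoids $Z$ and that, with all other nodes isolated, obeys $\Gamma$. Such a subgraph obeys every separation of $G$, so only the pair $\{a,b\}$ needs attention.

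*Case 1: $\{x,y\}\neq\{a,b\}$.* A shortest path that avoids $Z$ has at most three nodes. It cannot contain both $a$ and $b$, since they would be its ends.

*Case 2: $\{x,y\}=\{a,b\}$.* Then $Z$ misses $P\cup Q$. For each statement of $\Gamma$ with $a$ and $b$ on opposite sides, choose a node of $P\cup Q$ in its conditioning set. At most $p-1$ nodes are chosen. Some path from $a$ to $b$ passes through all of them, since such a path can use all of $P$ and any $p-1$ nodes of $Q$. □

## 8. CONCLUSIONS

For axioms without existential quantifiers we have established the following results:

1. No class that contains the DAG models and obeys the cyclic rules has a finite weakly complete set of axioms, even disjunctive ones.
2. A pure rule whose instances are all derived by finitely many axioms sound for DAG models, each with at most $k\ge2$ antecedents, is derived by sound pure rules with at most $k$ antecedents.
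3. DAG models have no finite weakly complete axiomatization even relative to all the axioms of regular Gaussian distributions.
4. Undirected graphs have no finite weakly complete set of Horn axioms.

Related problems that we leave open are:

1. The true growth rate of the number of statements per axiom in Theorem 8, for which we have the lower bound $\Omega(\sqrt{|U|})$.
2. Which smaller families of DAGs can replace the family of all DAGs in Theorem 8.

Geiger proposed that database dependencies and dependency models be studied in a single setting. For finite axiomatizability, Theorem 8 does this. The negative results for databases, for probability and for DAGs all follow from one family of models, which no bounded number of statements can distinguish from Bayesian networks.

## GLOSSARY

**Expansion:** The model obtained by replacing each letter with a block of variables, adding a spare block, and closing under decomposition and weak union.

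**Faithful:** A distribution is faithful to a graph if the two have the same dependency model.

**$k$-closed:** Closed under the pure rules that are sound for DAG models and have at most $k$ antecedents.

**$(k,\ell)$-local:** In agreement with some DAG on any $k$ independencies and any $\ell$ dependencies.

**Pure rule:** A Horn axiom whose letters stand for arbitrary disjoint sets.

**Wire:** An active labelled path whose end edges point into its ends.
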